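\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Bs}{\mathcal B}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\assum}[1]{\par\medskip\noindent\textbf{Assumption #1: }}

\begin{document}
\title{Contact Events Above the Nyquist Rate: Exact Observers for Set-valued Lur'e Systems with Band-limited Uncertainties Beyond Observational Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the jump in the feedback of a set-valued Lur'e system acts as an additional sensor. When the feedback enters the first derivative of the output, each contact event leaves a corner in the output and thereby samples an unmeasured variable. We assume the usual passivity condition. The uncertainty has an arbitrary continuous part in the observational range and a bounded part of bandwidth $\sigma$ along the feedback channel. If the events are at most $h<\pi/\sigma$ apart, an observer that stores past data recovers the state and the second part exponentially fast. We prove this for one friction or diode contact with arbitrary sticking, and for several distinguishable friction contacts with separated reversals and no sticking. In addition $h$ must be small, except when only one state direction is unmeasured (first case) or the plant is otherwise affine (second case). Thus $p$ outputs and $m$ contacts can reject $p+m$ persistent unknown signals. Affine plants show that neither $\pi$ nor $p+m$ can be increased. With a single-valued feedback and bounded motions, even a constant uncertainty outside the range rules out exact observers.
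\end{abstract}

\noindent\textbf{Keywords.} Sliding mode observer; set-valued Lur'e systems; unknown inputs; dry friction; irregular sampling

\noindent\textbf{AMS Subject Classification.} 34A60, 93B53, 93B07, 94A20

\section{Introduction}
Dry friction, relays and ideal diodes are described by monotone graphs with a vertical segment. Placing such a graph in feedback with a linear system gives a set-valued Lur'e system, a differential inclusion with a well developed theory of existence and stability (see \cite{BT} and its references). Usually only part of the state is measured. The rest must be supplied by an observer, in spite of forces that are absent from the model. The standard designs use the set-valued term only through its monotonicity. We show that the vertical segment itself carries information, and that it makes possible what no single-valued feedback allows.

Brogliato and Heemels \cite{BH} built observers from a copy of the plant and a linear output injection, under a passivity condition with a matrix $P>0$. Huang et al.\ \cite{Huang} added unknown parameters, and Le \cite{Le} and Adly and Le \cite{AL} rejected uncertainties by a sliding mode. In these works the uncertainty has to lie in the \emph{observational range} $\Ima(P^{-1}F^T)$, where $F$ is the output matrix. Adly, Huang and Le \cite{AHL} dropped this requirement. They considered
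\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x=Ax+B\omega+f(x,u)+\xi(t),\\[2pt]
\omega\in-\F(Cx),\\[2pt]
y=Fx,
\end{array}\right.
\end{equation}
with state $x\in\R^n$, output $y\in\R^p$, known input $u$, a maximal monotone operator $\F:\R^m\rightrightarrows\R^m$ and a continuous unknown $\xi$. Apart from a smooth term that accelerates the decay of $e_y=F\tilde x-y$, their observer is
\begin{equation}\label{old}
\left\{\begin{array}{l}
\dot{\tilde x}\in A\tilde x+B\tilde\omega+f(\tilde x,u)-Le_y-\kappa_1P^{-1}F^T\Sign(e_y),\\[2pt]
\tilde\omega\in-\F(C\tilde x-Ke_y).
\end{array}\right.
\end{equation}
Its error is ultimately bounded by a multiple of the part of $\xi$ outside the range, and tends to zero if that part does. They regard interval estimation as unavoidable for a general uncertainty, and ask how the attractive set could be reduced.

A counting argument supports this view. The observational range already has dimension $p$, and a linear plant with $p$ outputs cannot be observed exactly against more than $p$ independent unknown inputs \cite{Hautus}. Higher order sliding modes \cite{BF} relax the relative degree condition but not this count. The recent design \cite{Annabi} reconstructs continuous nonlinear terms as virtual outputs, and its error bound is again proportional to the disturbance. We first prove that the obstruction holds for bounded motions whenever $\F$ is single-valued (Theorem \ref{nogo}).

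For set-valued $\F$ it can be overcome. When $Cx$ hits the vertical segment, $\omega$ jumps, and if $FB\ne0$ the output has a corner. A continuous uncertainty can neither create nor hide a corner, so every corner reveals the value of $Cx$ at that instant. Under the passivity condition of \cite{AHL} and the rank conditions of Section 3, we obtain the following for uncertainties in $\Ima(P^{-1}F^T)+\Ima B$.
\begin{itemize}
\item For one contact whose events are at most $h$ apart, a reset at each corner gives an attractive set of radius $O(h)$. If the part along $B$ has bandwidth $\sigma<\pi/h$, an exponentially convergent exact observer exists, provided that $h$ is small or $n=p+1$. Sticking is allowed (Theorem \ref{main}).
\item For one contact, real-analytic uncertainties and $f$ independent of $x$, a single transition from slip to stick determines $Cx$ at all times (Theorem \ref{arrest}).
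\item For $m$ distinguishable friction contacts with separated reversals and no sticking, the same Nyquist condition suffices, provided that $h$ is small or the plant is affine. Under Lipschitz bounds the estimate is H\"older stable with respect to measurement noise (Theorem \ref{multi}). One sensor can then determine $n$ states although all $n$ equations are perturbed (Example \ref{ex1}).
\item For affine plants, exact observation fails when one contact reverses transversally below the Nyquist rate, or when more than $p+m$ directions are uncertain (Theorem \ref{sharp}).
\end{itemize}

Several ingredients have precedents. Switching times are detected from jumps of output derivatives in \cite{Vidal}, and the crossing times of a binary sensor serve as irregular samples in \cite{Wang}. The recovery of a band-limited signal from the switching times of a circuit is the time encoding of Lazar and T\'oth \cite{LT}; see \cite{Thao,Naaman} for recent work. There the events give known linear functionals of the signal. In \eqref{sys} the encoder is a nonlinear plant with hidden states, the ends of sticking phases leave no corner, and the estimate is needed at the present time. We deal with this through a Rolle-type argument for monotone inclusions and a causal sampling lemma.

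Section 2 fixes the notation and proves the sampling estimates. Section 3 contains the observers, their convergence and the impossibility results. Two examples are worked out in Section 4, and Section 5 lists what remains open.

\section{Notations and mathematical background}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, $|\cdot|$ for the maximum norm of a vector, and $\Sign$ for the subdifferential of $\|\cdot\|$. Let $\mathcal M$ be maximal monotone on a finite-dimensional Hilbert space. Let $G(t,\chi)$ be locally integrable in $t$ and uniformly Lipschitz in $\chi$. Then $\dot\chi\in-\mathcal M(\chi)+G(t,\chi)$ has a unique locally absolutely continuous solution from each point of $\overline{\operatorname{dom}\mathcal M}$ \cite[Ch.~III]{Brezis}.

For $\sigma>0$, the Bernstein space $\Bs_\sigma$ consists of the entire functions of exponential type at most $\sigma$ that are real and bounded on $\R$. These are the bounded signals with spectrum in $[-\sigma,\sigma]$; they need not decay or have a finite-dimensional model. The space is invariant under differentiation and under convolution with real integrable functions. For $\psi\in\Bs_\sigma$ one has (see \cite{Boas})
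\begin{gather}
|\psi(z)|\le\|\psi\|_\infty\exp(\sigma|\Ima z|),\qquad \|\psi'\|_\infty\le\sigma\|\psi\|_\infty,\label{bern}\\
\log|\psi(z)|\le\sigma|\Ima z|+\frac{|\Ima z|}{\pi}\int_\R\frac{\log|\psi(s)|}{|z-s|^2}\,ds\qquad(z\notin\R).\label{poisson}
\end{gather}
We also recall Beurling's interpolation theorem \cite{Beurling}.

\begin{lemma}\label{beur}
Let $\Lambda\subset\R$ be uniformly separated, with
$\limsup_{l\to\infty}\sup_t\#(\Lambda\cap[t,t+l])/l<\sigma/\pi$.
Then every bounded real function on $\Lambda$ is the restriction of an element of $\Bs_\sigma$.
\end{lemma}

\begin{definition}
A \emph{$(\beta,h)$-grid} is a finite or infinite sequence with $\beta h\le t_k-t_{k-1}\le h$. A \emph{$Q$-mean} attached to $[t_{k-1},t_k]$ is either the evaluation $\ell_k(\psi)=\psi(t_k)$ or a functional
\[
\ell_k(\psi)=\int_{s_k}^{t_k}\rho\psi\Big/\int_{s_k}^{t_k}\rho,\qquad t_{k-1}\le s_k<t_k,\quad 0<\sup\rho\le Q\inf\rho .
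\]
In the first case we set $s_k=t_k$.
\end{definition}

Sampling by local averages is classical \cite{Gro}. We need a version in which the averaging intervals are unknown, and obtain it by Beurling's compactness method.

\begin{lemma}\label{two}
Let $\theta\in(0,\pi)$, $\beta\in(0,1]$ and $Q\ge1$. There is $K_0=K_0(\theta,\beta,Q)$ such that
\[
\|\psi\|_\infty\le K_0\sup_k|\ell_k(\psi)|\qquad(\psi\in\Bs_\sigma)
\]
whenever $\sigma h\le\theta$ and the $\ell_k$ are $Q$-means attached to a $(\beta,h)$-grid $(t_k)_{k\in\mathbb Z}$.
\end{lemma}
\begin{proof}
Rescale to $h=1$. If the claim fails, there are $\psi^j\in\Bs_\theta$, grids and means with $\|\psi^j\|_\infty=1$ and $\sup_k|\ell^j_k(\psi^j)|\to0$. After translating and renumbering, $|\psi^j(0)|\ge1/2$ and $t_0^j\le0<t_1^j$. By \eqref{bern} and Montel's theorem, along a subsequence $\psi^j\to\psi\in\Bs_\theta$ locally uniformly, while $t_k^j\to t_k$ and $s_k^j\to s_k$ for each $k$.

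The function $\psi$ vanishes in every $(t_{k-1},t_k]$. Suppose instead that, say, $\psi>0$ there. Then $\psi\ge0$ on $[s_k,t_k]$. The right half of this interval is a compact subset of $(t_{k-1},t_k]$, so $\psi\ge c>0$ on it. The right half of $[s^j_k,t^j_k]$ carries at least the fraction $1/(1+Q)$ of the mass of $\ell_k^j$. Hence $\liminf_j\ell_k^j(\psi^j)\ge c/(1+Q)$, a contradiction.

Thus $\psi$ has at least $2r-2$ zeros in $[-r,r]$. Jensen's formula and \eqref{bern} give
\[
\int_1^R\frac{2r-2}{r}\,dr\le\frac{2\theta R}{\pi}+\log2,
\]
which is false for large $R$ because $\theta<\pi$.
\end{proof}

In an observer only past samples are available, and their errors depend on the signal itself. Given $a>0$, put
\[
\psi^*(t)=\sup_{0\le s\le t}\exp(-a(t-s))\,|\psi(s)|.
\]
This operation is monotone and subadditive. It leaves $\psi^*$, $\exp(-at)$ and nonnegative constants unchanged. Moreover
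\begin{equation}\label{star}
\sup_{[t-l,t]}|\psi|\le\exp(al)\,\psi^*(t),\qquad \int_0^t\exp(-2a(t-s))|\psi(s)|\,ds\le\frac{\psi^*(t)}{a}\qquad(0\le l\le t).
\end{equation}

\begin{lemma}\label{causal}
For $\theta,\beta,Q$ as in Lemma \ref{two} there is $\Gamma=\Gamma(\theta,\beta,Q)>0$ with the following property. Let $\sigma h\le\theta$, $a,\kappa>0$, $T>4h$, $\delta\in[0,1]$, and let $d\in\Bs_\sigma^m$ satisfy $|d|\le\kappa$ on $\R$. Suppose that for each component $d_i$ there are a $(\beta,h)$-grid $t_1<\dots<t_J$ in $[0,T]$, with $t_1\le2h$ and $t_J\ge T-2h$, and $Q$-means such that
\begin{equation}\label{hyp}
|\ell_k(d_i)|\le\Gamma d^*(t_k)+\kappa\big(\exp(-at_k)+\delta\big),\qquad 2\le k\le J.
\end{equation}
Then $|d(t)|\le c(\exp(-\lambda t)+\delta^\alpha)$ on $[0,T+h]$. The constants $c,\lambda>0$ and $\alpha\in(0,1]$ depend only on $\theta,\beta,Q,\sigma,h,a,\kappa$.
\end{lemma}
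\begin{proof}
Let $\theta'=(\theta+\pi)/2$, $K_0=K_0(\theta',\beta,3Q)$ and $\Gamma=1/(6K_0)$. Fix $b\in(0,a]$ with $bh\le\min(1,\theta'-\theta)$.

\emph{Step 1: points far from both ends.} Let $j$ be an integer with $R:=j/b\ge4h$, and suppose $[\tau-2R,\tau+2R]\subset[0,T+h]$. Put
\[
\phi(t)=\Big(\frac{\sin((t-\tau)/R)}{(t-\tau)/R}\Big)^j,\qquad \psi=\phi d\in\Bs^m_{\sigma+b},\qquad S=\sup_\R|\psi| .
\]
On $I=[\tau-R,\tau+R]$ we have $\phi>0$ and $|(\log\phi)'|\le b$, because $|\cot s-1/s|\le1$ for $|s|\le1$. For $|t-\tau|\ge R/2$ we have $|\phi(t)|\le(2\sin\frac12)^j\le\exp(-j/25)$.

Fix $i$ and extend its grid to $\mathbb Z$ with gaps $h$. We define $3Q$-means $\ell_k'$. If $[t_{k-1},t_k]\not\subset I$, let $\ell'_k$ be the evaluation at $t_k$; then $|\ell'_k(\psi_i)|\le\kappa\exp(-j/25)$. Otherwise $2\le k\le J$, since $I\subset[4h,T-3h]$. In that case replace the weight $\rho$ of $\ell_k$ by $\rho/\phi$, or keep $\ell_k$ if it is an evaluation. On $[t_{k-1},t_k]$ the function $\phi$ varies by a factor at most $\exp(bh)\le3$. So we get a $3Q$-mean with
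\[
|\ell'_k(\psi_i)|\le3\phi(t_k)|\ell_k(d_i)|.
\]
The product $\phi(t_k)\exp(-a(t_k-s))$ is at most $\phi(s)$ for $\tau-R\le s\le t_k$, and at most $\phi(\tau-R)$ for $s<\tau-R$. Hence
\[
\phi(t_k)d^*(t_k)\le S+\kappa\exp(-j/25).
\]
Also $\exp(-at_k)\le\exp(-j)$, since $t_k\ge R$. Lemma \ref{two} and \eqref{hyp}, applied to every component, give $S\le S/2+c(\exp(-j/25)+\delta)$. This bounds $|d(\tau)|\le S$.

Now let $t\le T+h$ and $0\le s\le t/2$. Take $\tau=t-s$ and $j=\lfloor bs/2\rfloor$, and use $|d|\le\kappa$ when $j<4bh$. With $a'=b/50$ and some $c'\ge\kappa$ we obtain
\begin{equation}\label{inter}
|d(t-s)|\le c'\big(\exp(-a's)+\delta\big),\qquad 0\le s\le t/2 .
\end{equation}

\emph{Step 2: the present time.} Let $l=\min(t/2,\log(1/\delta)/a')$ and $\chi(z)=d_i(t+z)/(2c')$. Then $|\chi|\le1$ on $\R$, and $|\chi(-s)|\le\exp(-a's)$ for $0\le s\le l$ by \eqref{inter}. Put $\vartheta=\exp(-4\pi(1+\sigma/a'))$. If $|z|=\vartheta l>0$ and $s\ge\vartheta l$, then $|z+s|\le2s$. Therefore \eqref{poisson} yields
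\[
\log|\chi(z)|\le|\Ima z|\Big(\sigma-\frac{a'}{4\pi}\int_{\vartheta l}^{l}\frac{ds}{s}\Big)=-a'|\Ima z| .
\]
Averaging the subharmonic function $\log|\chi|$ over this circle gives $|\chi(0)|\le\exp(-\alpha a'l)$ with $\alpha=2\vartheta/\pi$. This is trivial if $l=0$. The claim follows with $\lambda=\alpha a'/2$.
\end{proof}

\section{Sliding mode observer and the convergence analysis}
We study \eqref{sys} under the following standing assumptions.

\assum1 $\F$ is maximal monotone, and the $p+m$ rows of $F$ and $C$ are linearly independent.

\assum2 $f$ and $u$ are continuous, and $f$ is $L_f$-Lipschitz in $x$.

\assum3 There are $P=P^T>0$ and $\epsilon>0$ such that, for all $e\in\ker F$,
\[
\langle PAe,e\rangle+L_f\|P\|\|e\|^2\le-\epsilon\|e\|^2,\qquad B^TPe=Ce .
\]

\assum4 $\xi=P^{-1}F^T\xi_1+B\xi_2+\xi_3$ with continuous $\xi_1,\xi_2,\xi_3$, and
\[
\|x(0)\|\le\kappa_0,\qquad\|\xi_2(t)\|\le\kappa_2,\qquad\|\xi_3(t)\|\le\kappa_3\le1
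\]
for known constants.

\begin{definition}
A \emph{motion} is a locally absolutely continuous solution of \eqref{sys}, together with an uncertainty satisfying Assumption 4. It is a \emph{$\sigma$-motion} if $\xi_2\in\Bs_\sigma^m$ and $\|\xi_2\|\le\kappa_2$ on $\R$. An observer is a causal map from $(u,y)$ to an estimate of $x$. It is \emph{exact} on a class of motions if its error tends to zero along each of them.
\end{definition}

\begin{remark}
i) Assumption 3 follows from Assumption 3 of \cite{AHL} by restriction to $\ker F$, where the gains $K$ and $L$ drop out.\\
ii) No bound on $\xi_1$ is needed. The term $\xi_3$ collects what is left, including frequencies outside the band. If $n=p+m$, every continuous $\xi$ has a decomposition with $\xi_3=0$.\\
iii) A class has no exact observer if it contains two motions with the same input and output whose states do not approach each other.
\end{remark}

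Let $E=P^{-1}F^T(FP^{-1}F^T)^{-1}$ and $\Pi=I-EF$. Then $\Pi$ is the $P$-orthogonal projector onto $\ker F$, and its kernel is the observational range. By Assumption 3, $\Pi B$ is the adjoint of $C:\ker F\to\R^m$ for the $P$-product, and this map is onto by Assumption 1. Hence $M:=C\Pi B$ is positive definite. With $N=\Pi BM^{-1}$, each $e\in\ker F$ has the $P$-orthogonal decomposition
\[
e=N\zeta+\eta,\qquad\zeta=Ce,\qquad\eta\in\ker F\cap\ker C .
\]
Our sliding mode observer is
\begin{equation}\label{obs}
\left\{\begin{array}{l}
\dot{\tilde x}=A\tilde x+B\tilde\omega+f(\tilde x,u)+P^{-1}F^Tv+B\tilde\xi_2+\tilde\xi_3,\\[2pt]
\tilde\omega\in-\F(C\tilde x),\\[2pt]
F\tilde x=y .
\end{array}\right.
\end{equation}
It is \eqref{old} in ideal sliding, with feedforward terms $\tilde\xi_2,\tilde\xi_3$ to be chosen. The multiplier $v$ is the equivalent output injection \cite{ESP}. Writing $\tilde x=\chi+(E-NCE)y$ with $\chi\in\ker F$ turns \eqref{obs} into
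\[
\dot\chi\in-\Pi B\F(C\chi)+\Pi\big(A\tilde x+f(\tilde x,u)+B\tilde\xi_2+\tilde\xi_3\big)+NCE\dot y .
\]
The operator $\Pi B\F(C\,\cdot)$ is maximal monotone on $\ker F$ because $C$ is onto. So \eqref{obs} has a unique solution whenever $F\tilde x(0)=y(0)$ and $C\tilde x(0)\in\overline{\operatorname{dom}\F}$.

If the data obey Assumption 4 and $v$ has a continuous version, then $\tilde x$ is a motion with output $y$. Conversely, every motion with input $u$ and output $y$ arises in this way. The design principle is therefore to \emph{tune the feedforward until the equivalent injection has no jumps}.

Put $e=\tilde x-x$, $w=\tilde\omega-\omega$, $d=\tilde\xi_2-\xi_2$, $q=\tilde\xi_3-\xi_3$ and
$g(t,e)=Ae+f(x(t)+e,u(t))-f(x(t),u(t))$. Then
\begin{equation}\label{err}
\dot e=\Pi B(w+d)+\Pi\big(g(t,e)+q\big),\qquad e\in\ker F,\qquad\langle w,Ce\rangle\le0 .
\end{equation}
From now on, indexed constants $c_0,c_1,\dots$ depend only on the plant, including $P$ and $\epsilon$. The letter $c$ may also depend on the other fixed parameters. It never depends on the motions, the input, the time horizon, $\kappa_3$ or the noise level. We fix $a=\epsilon/(2\|P\|)$.

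\begin{lemma}\label{iss}
Every solution of \eqref{err} satisfies
\begin{align}
\|e(t)\|&\le c_1\exp(-2at)\|e(0)\|+c_1\int_0^t\exp(-2a(t-s))(\|d\|+\|q\|)\,ds,\label{E1}\\
\|\eta(t)\|&\le c_1\exp(-2at)\|e(0)\|+c_1\int_0^t\exp(-2a(t-s))(\|\zeta\|+\|q\|)\,ds,\label{E2}\\
\dot\zeta&=M(w+d)+C\Pi\big(g(t,e)+q\big).\label{E3}
\end{align}
The two estimates remain valid if $\zeta$ is reset to zero at a discrete set of times.
\end{lemma}
\begin{proof}
Assumption 3 gives $\langle Pe,g(t,e)\rangle\le-\epsilon\|e\|^2$ on $\ker F$. Hence
\begin{align*}
\tfrac12\tfrac{d}{dt}\langle Pe,e\rangle&=\langle w+d,Ce\rangle+\langle Pe,g(t,e)+q\rangle\le-\epsilon\|e\|^2+c_2\|e\|(\|d\|+\|q\|),\\
\tfrac12\tfrac{d}{dt}\langle P\eta,\eta\rangle&=\langle P\eta,g(t,\eta+N\zeta)+q\rangle\le-\epsilon\|\eta\|^2+c_2\|\eta\|(\|\zeta\|+\|q\|).
\end{align*}
As in \cite{AHL}, Gronwall's inequality for the square roots gives \eqref{E1} and \eqref{E2}. A reset leaves $\eta$ unchanged and does not increase $\langle Pe,e\rangle$. Applying $C$ to \eqref{err} gives \eqref{E3}.
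\end{proof}

We first show that the range cannot be enlarged without a jump.

\begin{theorem}\label{nogo}
Suppose that Assumptions 1--4 hold and that $\F$ is single-valued on all of $\R^m$. Let $x$ be a bounded motion on $[0,\infty)$ and let $b\notin\Ima(P^{-1}F^T)$ be a constant vector. Then there are a continuous $v$ and a solution $\tilde x$ of \eqref{sys} with uncertainty $P^{-1}F^Tv+B\xi_2+\xi_3+b$ that has the same initial state, input and output as $x$, while
\[
\limsup_{t\to\infty}\|\tilde x(t)-x(t)\|>0 .
\]
Moreover $\sup_t\|v-\xi_1\|\to0$ as $b\to0$.
\end{theorem}
\begin{proof}
Solve \eqref{obs} with $\tilde x(0)=x(0)$, $\tilde\xi_2=\xi_2$ and $\tilde\xi_3=\xi_3+b$. Since $F\dot e=0$,
\[
FP^{-1}F^T(v-\xi_1)=-F\big(g(t,e)+Bw+b\big).
\]
A single-valued maximal monotone map on $\R^m$ is continuous, so $w$ and $v$ are continuous. By \eqref{E1}, $\sup\|e\|\le c\|b\|$. The last assertion follows because $\F$ is uniformly continuous on bounded sets. If $e(t)\to0$, then $w(t)\to0$ and \eqref{err} gives $\dot e(t)\to\Pi b\ne0$, which is absurd.
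\end{proof}

Since $\Pi B$ is injective, this applies to every nonzero constant change of $\xi_2$. We turn to a feedback with a jump.

\assum5 $m=1$, $CB>0$ and $FB\ne0$. The set $\F(0)$ is an interval with endpoints $-\infty\le\mu_-<\mu_+\le\infty$. The domain of $\F$ is closed, and $\F$ is single-valued at its other points.
\medskip

This covers Coulomb friction with nonlinear monotone branches, relays and ideal diodes. A \emph{corner} of $y$ is a time at which its one-sided derivatives exist and differ.

\begin{lemma}\label{corner}
Suppose that Assumptions 1--5 hold.
\begin{enumerate}
\item[\rm(a)] Along a motion, $\omega$ has a right-continuous version with left limits such that $-\omega(t)\in\F(Cx(t))$ for all $t$. Its interior jump times are the corners of $y$. They are exactly the times at which $Cx$ reaches $0$ with nonzero left derivative.
\item[\rm(b)] If two motions have the same input and output on $[0,T]$, then $w$ is continuous on $[0,T)$, and $\zeta=w=0$ at every corner in $(0,T)$.
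\end{enumerate}
\end{lemma}
\begin{proof}
(a) With $z=Cx$ we have $\dot z=CB(\omega+\gamma)$ for a continuous $\gamma$. Let $\bar\gamma$ be the projection of $\gamma$ onto $\F(0)$. Since $\dot z=0$ almost everywhere on $\{z=0\}$, we may take $-\omega=\bar\gamma$ on that set and $-\omega=\F(z)$ elsewhere. This version is continuous where $z\ne0$.

Let $z(t)=0$ and $s_j\to t$. If $z(s_j)=0$ for all $j$, then $\omega(s_j)\to\omega(t)$. If $z(s_j)>0$ for all $j$, then $-\omega(s_j)\to\mu_+<\infty$, and $\mu_+=\bar\gamma(t)$ unless $\gamma(t)<\mu_+$. In the latter case, near $t$ we have $\dot z<0$ wherever $z>0$, so $\max(z,0)$ is nonincreasing. It follows that $s_j<t$ for large $j$ and that $z>0$ on a whole left neighborhood of $t$. Then $\omega(t-)=-\mu_+<\omega(t)$, and the left derivative of $z$ is $CB(\gamma(t)-\mu_+)<0$. Conversely, a negative left derivative at a zero of $z$ puts us in this case.

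The case $z(s_j)<0$ is symmetric and gives $\omega(t-)=-\mu_->\omega(t)$ at a jump. Finally, $\dot y-FB\omega$ is continuous and $FB\neq0$, so jumps of $\omega$ and corners of $y$ coincide.

(b) Equality of the outputs shows that $FBw$ agrees almost everywhere with a continuous function. By right-continuity it does so on all of $[0,T)$. At a corner, $\omega$ and $\tilde\omega$ therefore have the same nonzero jump, so $Cx=C\tilde x=0$. By the proof of (a), the sign of the jump determines the left limit. Hence $w(t)=w(t-)=0$.
\end{proof}

Let $t_1<t_2<\dots\to\infty$ be corners of $y$, not necessarily all of them, with
\begin{equation}\label{gap}
t_1\le h,\qquad t_k-t_{k-1}\le h .
\end{equation}
This condition can be checked on the measured output. We use \eqref{obs} in two ways.

The \emph{reset observer} has $\tilde\xi_2=\tilde\xi_3=0$ and replaces $\tilde x$ by $\tilde x-NC\tilde x$ immediately after each $t_k$.

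The \emph{tuned observer} chooses, at each time $T=jh$, data $\tilde x(0)$, $\tilde\xi_2\in\Bs_\sigma$ and continuous $\tilde\xi_3$ within the bounds of a $\sigma$-motion, such that the injection $v$ in \eqref{obs} is continuous on $[0,T]$. For a $\sigma$-motion such data exist, since the true ones qualify. It continues this solution in real time and outputs $(\tilde x,\tilde\xi_2)$ on $[T,T+h)$.

\begin{theorem}\label{main}
Suppose that Assumptions 1--5 hold, and consider a motion on $[0,\infty)$ satisfying \eqref{gap}.
\begin{enumerate}
\item[\rm(a)] With $\bar h=\limsup_k(t_k-t_{k-1})$, the reset observer satisfies
\[
\limsup_{t\to\infty}\|e(t)\|\le c_0(\bar h\kappa_2+\kappa_3).
\]
\item[\rm(b)] For every $\theta\in(0,\pi)$ there is $h_0>0$, depending only on $\theta$ and the plant, with the following property. If $\sigma h\le\theta$ and $h\le h_0$, there are $c,\lambda,\alpha>0$, independent of $\kappa_3$, such that along every $\sigma$-motion satisfying \eqref{gap} the tuned observer obeys
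\begin{equation}\label{conv}
\|e(t)\|+|\tilde\xi_2(t)-\xi_2(t)|\le c\big(\exp(-\lambda t)+\kappa_3^\alpha\big),\qquad t\ge0 .
\end{equation}
In particular, it is exact when $\kappa_3=0$.
\item[\rm(c)] If $n=p+1$, one can take $h_0=\infty$ in {\rm(b)}.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Since $Cx(t_k)=0$, a reset sets $\zeta$ to zero and keeps $\eta$. By \eqref{E1}, $\limsup\|e\|\le c_3(\kappa_2+\kappa_3)$. Between resets, \eqref{E3} and $w\zeta\le0$ give $\frac{d}{dt}|\zeta|\le c_4(\|e\|+\kappa_2+\kappa_3)$. Hence $\limsup|\zeta|\le c_5\bar h(\kappa_2+\kappa_3)$. For $\bar h\le1$ the claim follows from \eqref{E2}. For $\bar h>1$ it follows from the first bound.

\medskip\noindent(b) Choose $\beta'>0$ with $(1+\beta')\theta<\pi$. Keep $t_1$, and discard every corner that comes less than $\beta'h$ after the last one kept. The remaining gaps lie in $[\beta'h,(1+\beta')h]$. After enlarging $h$ and $\theta$ by the factor $1+\beta'$, we may assume that $(t_k)$ is a $(\beta,h)$-grid, with $\beta$ depending only on $\theta$.

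Fix a tuning time $T$ and the solution of \eqref{obs} chosen there. It suffices to prove \eqref{conv} for this solution on $[0,T+h]$. By \eqref{E1}, $e$ and $d$ are bounded by $c$, so we may assume $T>4h$. On $[0,T]$ the solution is a motion with output $y$, and Lemma \ref{corner}(b) applies. Let $t_1,\dots,t_J$ be the grid points in $(0,T)$.

\emph{Step 1: each corner gives a sample.} Since $g$ is Lipschitz and $g(t,0)=0$, we can write $C\Pi g(t,N\zeta(t))=b(t)\zeta(t)$ with $b$ measurable and $|b|\le c_6$. The function
\[
r=M^{-1}C\Pi\big(g(t,e)-g(t,N\zeta)+q\big)
\]
is continuous and satisfies $|r|\le c_7(\|\eta\|+\kappa_3)$. Put $\rho(t)=\exp(-\int_0^tb)$ and $Z=\rho\zeta$. Then \eqref{E3} becomes
\begin{equation}\label{Z}
\dot Z=M\rho\,(w+d+r),\qquad wZ\le0,\qquad Z(t_k)=w(t_k)=0 .
\end{equation}
The right-hand side is continuous, so $Z$ is of class $C^1$ on $[0,T)$. Let $Q\ge\exp(c_6h)$. We claim that for $2\le k\le J$ there is a $Q$-mean attached to $[t_{k-1},t_k]$ with
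\begin{equation}\label{rolle}
\ell_k(d+r)=0 .
\end{equation}
If $(d+r)(t_k)=0$, take the evaluation at $t_k$. Suppose $(d+r)(t_k)>0$; the other sign is symmetric. Then $\dot Z(t_k)>0$, so $Z<0$ just before $t_k$. Let $s'\ge t_{k-1}$ be the last zero of $Z$ before $t_k$. On $(s',t_k)$ monotonicity gives $w\ge0$, and integrating \eqref{Z} yields
\[
\int_{s'}^{t_k}\rho\,(d+r)=-\int_{s'}^{t_k}\rho w\le0 .
\]
The integral $\int_s^{t_k}\rho(d+r)$ is positive for $s$ slightly below $t_k$. It therefore vanishes at some $s_k\in[s',t_k)$. This proves \eqref{rolle}, whatever the sticking phases of the two motions are.

\emph{Step 2: the hidden states perturb the samples only slightly.} Assume $h\le1$ and take $Q=\exp(c_6)$. By \eqref{Z}, $\frac{d}{dt}|Z|\le M\rho|d+r|$. Hence
\[
|\zeta(t)|\le MQh\max_{[t_{k-1},t]}|d+r|\qquad(t_{k-1}\le t\le t_k,\ 2\le k\le J).
\]
Together with $|\zeta|\le c$ on $[0,t_1]$ and \eqref{star}, this gives
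\[
\zeta^*(t)\le c_8h\,(d^*+r^*)(t)+c\exp(-at)\qquad(t\le t_J).
\]
By \eqref{E2} and \eqref{star}, $r^*\le c_9\zeta^*+c(\exp(-at)+\kappa_3)$. If $c_8c_9h\le1/2$, we conclude that
\[
r^*(t)\le2c_8c_9h\,d^*(t)+c\big(\exp(-at)+\kappa_3\big)\qquad(t\le t_J).
\]

\emph{Step 3: conclusion.} By \eqref{rolle}, $|\ell_k(d)|=|\ell_k(r)|\le\exp(a)\,r^*(t_k)$. Thus \eqref{hyp} holds with $\delta=\kappa_3$ as soon as $2\exp(a)c_8c_9h\le\Gamma(\theta,\beta,Q)$. The three restrictions on $h$ define $h_0$. Lemma \ref{causal} gives the bound for $d$ on $[0,T+h]$. Then \eqref{E1} gives the bound for $e$, with $\lambda$ replaced by $\min(\lambda,a)$.

\medskip\noindent(c) If $n=p+1$, then $\eta=0$ and $|r|\le c_7\kappa_3$. Step 1 alone yields \eqref{hyp}, for every $h$.
\end{proof}

\begin{remark}
i) Part (a) needs no bandwidth assumption and its observer is finite-dimensional. It is exact if $\kappa_3=0$ and the gaps tend to zero.\\
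ii) The tuned observer stores the past and solves a feasibility problem that need not be convex. We make no claim about its computational cost.\\
iii) The constants in \eqref{conv} come from a compactness argument and the exponents are far from optimal. An explicit rate is available when $n=p+1$ and $\kappa_3=0$. Then \eqref{rolle} gives a zero of $d$ in every $(t_{i-1},t_i]$. If $k+1$ of the corners \eqref{gap} precede the last tuning time, $d$ has $k$ distinct zeros within $3h,4h,\dots,(k+2)h$ of the present time. The interpolation remainder formula and \eqref{bern} give
\[
|\tilde\xi_2(t)-\xi_2(t)|\le\kappa_2(k+1)(k+2)(\sigma h)^k .
\]
\end{remark}

Call a corner an \emph{arrest} if $\mu_-<-\omega(t)<\mu_+$, so that the contact sticks after it. If $\xi_1$ is smooth enough as well, an arrest gives much more than one sample.

\begin{theorem}\label{arrest}
Suppose that Assumptions 1--5 hold, $\kappa_3=0$ and $f$ does not depend on $x$. Consider two motions on $[0,T]$ with real-analytic $\xi_1,\xi_2$ and with the same input and output. If one of them has an arrest in $(0,T)$, then $C\tilde x=Cx$ and
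\[
\|e(t)\|+|\tilde\xi_2(t)-\xi_2(t)|\le c\exp(-2at)\qquad\text{on }[0,T].
\]
If $n=p+1$, the two motions coincide.
\end{theorem}
\begin{proof}
Since $F(Ae+Bw+\tilde\xi-\xi)=0$ and $FB\ne0$, the function $w$ is linear in $e$ and $\tilde\xi-\xi$. So $e$ solves a linear equation with constant coefficients and analytic forcing, and $e,w$ are analytic.

At the arrest $w=0$, by Lemma \ref{corner}. By right-continuity, $-\omega$ and $-\tilde\omega$ stay in $(\mu_-,\mu_+)$ for a while, which forces $Cx=C\tilde x=0$. Thus $\zeta$ vanishes on an interval, hence identically. Just before the arrest $C\tilde x=Cx\ne0$, so $w=0$ there, and again $w\equiv0$. Now \eqref{E2} bounds $e=\eta$, and \eqref{E3} gives $Md=-C\Pi Ae$. If $n=p+1$, then $\eta=0$.
\end{proof}

We now allow several contacts and measurement noise. Let $B_i$ be the columns of $B$ and $C_i$ the rows of $C$.

\assum6 $\F(z)=(\mu_i\Sign(z_i))_{i=1}^m+\F_0(z)$, where $\mu_i>0$ and $\F_0$ is monotone and Lipschitz. The $3^m$ vectors $\sum_is_i\mu_iFB_i$, $s\in\{-1,0,1\}^m$, are distinct.
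\medskip

If all $FB_i\neq0$, the last condition holds for almost all friction levels, even when $p=1$.

\begin{definition}
Given $h>0$ and $\beta\in(0,1]$, a motion is \emph{reversing} if each $C_ix$ has a zero in every closed time interval of length $h$, its zeros are at least $\beta h$ apart, and it changes sign at each interior zero. A motion is \emph{$R$-regular} if $x$ and $F(f(x,u)+\xi)$ are $R$-Lipschitz in time. The plant is \emph{affine} if $f$ does not depend on $x$ and $\F_0$ is linear.
\end{definition}

\begin{theorem}\label{multi}
Suppose that Assumptions 1--4 and 6 hold, and let $\theta\in(0,\pi)$. There is $h_0>0$, depending only on $\theta$, $\beta$ and the plant, and equal to $\infty$ for an affine plant, such that the following holds for $\sigma h\le\theta$ and $h\le h_0$. Consider two reversing $\sigma$-motions on $[0,T]$ with the same input and with $\|\tilde y-y\|\le\nu\le1$. If $\nu>0$, assume that both are $R$-regular. Then
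\[
\|\tilde x(T)-x(T)\|+\|\tilde\xi_2(T)-\xi_2(T)\|\le c\big(\exp(-\lambda T)+(\kappa_3+\nu)^\alpha\big),
\]
with $c,\lambda,\alpha>0$ independent of $T$, $\kappa_3$, $\nu$ and the motions. Consequently, if the measurement noise is at most $\nu/2$, the endpoint of any motion of this class that fits the measurements within $\nu/2$ is an estimate with this error.
\end{theorem}
\begin{proof}
Let $z=Cx$, $\tilde z=C\tilde x$ and $S=(\sign\tilde z_i-\sign z_i)_i$. In this proof put $e=\Pi(\tilde x-x)$, so that $\tilde x-x=e+E(\tilde y-y)$. Then $e$ satisfies \eqref{err} with
\[
w=\F_0(z)-\F_0(z+Ce),\qquad\|q\|\le c(\kappa_3+\nu+\|S\|).
\]
By \eqref{E1}, $e$ is bounded by $c$. So we may assume that $T>4h$ and that $\nu$ is small. Put $\delta=\min(1,\kappa_3+\nu)$. For each $i$, let $t_1<\dots<t_J$ be the zeros of $z_i$ other than the first and the last. They form a grid as required in Lemma \ref{causal}.

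\emph{Step 1: the output determines the signs.} We show that
\begin{equation}\label{signs}
|\zeta_i(t_k)|\le c\nu,\qquad\int_t^{t+h}\|q\|\le c\delta\quad(0\le t\le T-h).
\end{equation}
With $G=FB\operatorname{diag}(\mu_i)$ we have $\frac{d}{dt}(\tilde y-y)=\psi-GS$. Here $\psi$ is continuous, and it is $c$-Lipschitz in the $R$-regular case. By Assumption 6, the images under $G$ of distinct points of $\{-2,0,2\}^m$ are at distance at least some $\gamma_0>0$.

If $\nu=0$, then $GS=\psi$ almost everywhere, so $S$ is constant almost everywhere. We have $S_i\le0$ where $z_i>0$ and $S_i\ge0$ where $z_i<0$. Hence $S=0$ almost everywhere, $\tilde z_i$ changes sign at each $t_k$, and \eqref{signs} follows.

Let $\nu>0$ and $l=8\nu/\gamma_0$, with $\nu$ so small that $(2m+1)l<\beta h$. The zeros of the $2m$ functions $z_i,\tilde z_i$ cut $(0,T)$ into pieces on which $S$ is constant. Call a piece long if its length is at least $l$, and short otherwise. An interval shorter than $\beta h$ contains at most $2m$ cut points, so there are at most $2m+1$ consecutive short pieces. Averaging over intervals of length $l$ shows that $\|GS-\psi(t)\|\le2\nu/l+cl$ throughout each long piece. The values of $GS$ on successive long pieces thus differ by at most $\gamma_0/2+c\nu<\gamma_0$. So $S$ has the same value on all long pieces.

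Each interval between consecutive zeros of $z_i$ contains a long piece within $(2m+1)l$ of either end. As before, this forces the common value of $S$ to be $0$. It follows that $\tilde z_i$ changes sign within $(2m+1)l$ of $t_k$, so $|\tilde z_i(t_k)|\le c\nu$. Also $S\neq0$ only on short pieces, and an interval of length $h$ meets at most $c$ of them. This proves \eqref{signs}. In particular, $q$ contributes at most $c\delta$ to \eqref{E1} and \eqref{E2}.

\emph{Step 2: small $h$.} Let $h\le1$. By \eqref{E3}, $\dot\zeta=Md+r+C\Pi q$ with $|r|\le c_{10}|e|$. Integrating over $[t_{k-1},t_k]$ and using \eqref{signs}, the unweighted mean over this interval satisfies
\[
|\ell_k((Md)_i)|\le c_{11}e^*(t_k)+c\delta .
\]
Every $t\in[2h,T]$ has a grid point in $[t-2h,t]$. Integrating from that point bounds $\zeta_i(t)$, and \eqref{E2} then bounds $\eta$. With \eqref{star} we get
\[
e^*\le c_{12}h\big((Md)^*+e^*\big)+c\big(\exp(-at)+\delta\big).
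\]
If $c_{12}h\le1/2$ and $2c_{11}c_{12}h\le\Gamma(\theta,\beta,1)$, Lemma \ref{causal} applies to $Md$. The estimate \eqref{E1} completes the proof.

\emph{Step 3: affine plant, arbitrary $h$.} Now $\dot e=A_0e+\Pi Bd+\Pi q$, where $A_0=\Pi(A-B\F_0C)$ is exponentially stable on $\ker F$ by \eqref{E1}. The function
\[
\bar e(t)=\int_0^\infty\exp(sA_0)\,\Pi B\,d(t-s)\,ds
\]
belongs to $\Bs^n_\sigma$, and $\|e-\bar e\|\le c(\exp(-at)+\delta)$ on $[0,T]$. By \eqref{signs}, Lemma \ref{causal} applies to $\bar\zeta=C\bar e$ with point evaluations. So $|\bar\zeta|\le c(\exp(-\lambda t)+\delta^\alpha)$ on $[0,T+h]$, where we may take $\lambda\le a$. By \eqref{E2}, $e$ and $\bar e$ obey such a bound on $[0,T]$. Since $\bar\zeta''$ is bounded by \eqref{bern}, Taylor's formula on $[t,t+h]$ gives the same bound for $\bar\zeta'(t)$ with $\lambda$ and $\alpha$ halved. Finally $Md=\bar\zeta'-CA_0\bar e$.
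\end{proof}

\begin{remark}
Without noise, the jump of $\dot y$ at a corner tells which contacts reverse and in which direction. For an affine plant one can insert these signs in \eqref{obs}. Step 3 then uses only the conditions $C_i\tilde x(t_k)=0$. The tuning thus reduces to finitely many linear equations under convex bounds.
\end{remark}

The last result shows that neither the Nyquist rate nor the number $p+m$ can be improved.

\begin{theorem}\label{sharp}
Suppose that Assumptions 1--4 hold and that $f$ does not depend on $x$.
\begin{enumerate}
\item[\rm(a)] Let Assumption 6 hold with $\F_0$ linear. Consider a $\sigma$-motion on $[0,\infty)$ with $\|x(0)\|<\kappa_0$ and $\sup_\R\|\xi_2\|<\kappa_2$. Suppose that for one index $i$ the zeros $t_k$ of $C_ix$ are at least $h'>\pi/\sigma$ apart, and that $|C_ix(t)|\ge\gamma\min(1,\inf_k|t-t_k|)$ for some $\gamma>0$. Then another $\sigma$-motion has the same input, the same output, the same $\xi_3$ and the same signs of $Cx$, but $\limsup\|\tilde x-x\|>0$.
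\item[\rm(b)] Let $\mathcal D\subset\R^n$ be a subspace of dimension greater than $p+m$. There is a constant $e\ne0$ such that, for every solution $x$ of \eqref{sys}, $x+e$ is a solution with the same input and output whose uncertainty differs by a constant in $\mathcal D$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose positive times $s_j$ with $s_{j+1}-s_j\to\infty$, at distance at least $h'/2$ from all $t_k$. By Lemma \ref{beur}, some $\psi\in\Bs_\sigma$ has $\psi(t_k)=0$ and $\psi(s_j)=1$. Let $\zeta$ have $i$th component $\psi$ and other components zero.

The matrix $A_1=(I-NC)\Pi A$ maps into $\ker F\cap\ker C$. It is exponentially stable on that subspace, because there $\langle PA_1\eta,\eta\rangle=\langle PA\eta,\eta\rangle\le-\epsilon\|\eta\|^2$. Put
\[
\eta(t)=\int_0^\infty\exp(sA_1)A_1N\zeta(t-s)\,ds,\qquad e=N\zeta+\eta\in\Bs_\sigma^n .
\]
Then $(I-NC)\Pi(\dot e-Ae)=\dot\eta-A_1e=0$. The kernel of $(I-NC)\Pi$ is $\Ima(P^{-1}F^T)+\Ima B$. Therefore $\dot e=Ae+P^{-1}F^Tv+Bd$ for some $v\in\Bs_\sigma^p$ and $d\in\Bs_\sigma^m$.

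By \eqref{bern}, $|\psi(t)|\le\|\psi\|_\infty\min(1,\sigma\inf_k|t-t_k|)$. So for small $\tau>0$ the components of $C(x+\tau e)$ and $Cx$ have the same signs. Thus $\tilde x=x+\tau e$ solves \eqref{sys} with
\[
\tilde\omega=\omega-\tau\F_0\zeta,\qquad\tilde\xi_1=\xi_1+\tau v,\qquad\tilde\xi_2=\xi_2+\tau(d+\F_0\zeta).
\]
It is a $\sigma$-motion for small $\tau$. We have $Fe=0$ and $C_ie(s_j)=1$.

(b) The space $\ker F\cap\ker C$ has dimension $n-p-m$, which exceeds the codimension of $\mathcal D$. It therefore contains some $e\ne0$ with $Ae\in\mathcal D$. Then $x+e$ solves \eqref{sys} with the same $\omega$ and with uncertainty $\xi-Ae$.
\end{proof}

\section{Numerical examples}
The numbers below are derived in closed form; no simulation is involved.

\begin{example}\label{ex1}
Consider a plant with one sensor, $n=m+1$ states and an unknown signal in every equation:
\[
\dot y=-y+\sum_{i=1}^m3^{i-1}\omega_i+d_0,\qquad\dot z_i=-z_i+\omega_i+u+d_i,\qquad\omega_i\in-\Sign(z_i).
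\]
Here $d_0$ is any continuous function and $\xi_2=(d_1,\dots,d_m)\in\Bs^m_\sigma$. The plant is affine. Assumptions 1--4 and 6 hold with $P=I$, $\epsilon=1$ and $\kappa_3=0$. Take $\kappa_0=2$, $\kappa_2=1$ and $u=20(\sin t+\cos t)$.

The function $z_i-20\sin t$ is bounded by $2$, and its derivative by $4$. So $z_i$ is monotone with $|\dot z_i|>13$ on each interval where $|\sin t|\le1/2$, and $|z_i|\ge8$ elsewhere. Its zeros lie where $|\sin t|\le0.1$. Every motion is therefore reversing, with gaps between $2.941$ and $3.342$. By Theorem \ref{multi}, the state and $d_1,\dots,d_m$ are recovered exponentially fast from $y$ if $\sigma\le0.94$. By Theorem \ref{sharp}(a), no exact observer exists if $\sigma\ge1.07$. Both thresholds tend to $1$ as the amplitude of $u$ grows, so the constant $\pi$ is optimal.

Now replace $\Sign$ by the saturation of slope $1/\tau$, and let $d_0$ be bounded. By Theorem \ref{nogo}, exact observation is lost even for constant $d_1,\dots,d_m$. The loss is gradual, however. By monotonicity, the states $z_i$ of the two plants differ by at most $\tau$. Their multipliers differ only when $|z_i|\le2\tau$, which lasts $O(\tau)$ per reversal. So the outputs differ by $O(\tau)$. If bounds on $d_0$ and its Lipschitz constant are known, Theorem \ref{multi} gives an ultimate error $O(\tau^\alpha)$.

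For $m=1$ the same plant shows that the order $h\kappa_2$ in Theorem \ref{main}(a) is optimal. Let $\chi$ be the solution of $\dot\chi=-\chi-\sign\sin(\pi t/h)$ with $\chi(t+h)=-\chi(t)$. For large $U$,
\[
z=\chi-\chi(0)\cos(\pi t/h)+U\sin(\pi t/h)
\]
has the sign of $\sin(\pi t/h)$. It thus solves the plant equation with $d_1=0$ and a sinusoidal input. The functions $z\pm\frac{\kappa_2h}{\pi+h}\sin(\pi t/h)$ solve it with the same input, the same output and $|d_1|\le\kappa_2$. On one of them, any observer has an ultimate error of at least $\kappa_2h/(\pi+h)$.
\end{example}

\begin{example}
Consider the rotor with friction of \cite{Juloski,AHL}, with unknown continuous torques $\tau_u,\tau_l$ on both discs:
\[
\dot x_1=x_2-x_3,\qquad J_u\dot x_2=k_mu-k_\theta x_1-b_{up}x_2+\tau_u,\qquad J_l\dot x_3\in k_\theta x_1-T_{fl}(x_3)+\tau_l .
\]
Only the twist $x_1$ is measured. It determines $x_2-x_3$, so without noise we may take $y=(x_1,x_2-x_3)$. As in \cite{AHL}, $b_{up}=2.2247$, and $\F(z)=T_{fl}(z)+0.021z$ is maximal monotone with $\F(0)=[-0.1642,0.1642]$. We move the term $0.021x_3/J_l$ into $A$ and set
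\[
B=(0,0,1/J_l)^T,\qquad C=(0\ \ 0\ \ 1),\qquad P=\operatorname{diag}(k_\theta,J_u,J_l).
\]
Then $B^TP=C$. The space $\ker F$ is spanned by $e=(0,1,1)^T$, and $\langle PAe,e\rangle=-2.2037$. For bounded torques and a bounded initial state, Assumptions 1--5 hold with $n=p+1$, $\xi_1=(0,\tau_u)$, $\xi_2=\tau_u+\tau_l$ and $\xi_3=0$.

Suppose that the lower disc stops or reverses, with nonzero deceleration, at least once every $h$ seconds. By Theorem \ref{main}(c), both velocities and the total unknown torque are recovered exponentially fast whenever the spectrum of that torque lies in a closed band below $1/(2h)$ Hz. For this rotor, \cite{AHL} guarantees only an attractive interval when the uncertainty persists outside the range.
\end{example}

\section{Conclusions}
The observational range limits exact observation when the feedback is single-valued, but a visible jump in the feedback can remove this limit. For the contact laws and motions treated here, events above the Nyquist rate allow the rejection of one further band-limited unknown signal per contact, and affine plants show that this is the best possible.

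Several questions remain. We do not know how far the restriction $h\le h_0$ can be relaxed outside the two cases in which it was removed. Coupled contacts that stick are not covered, and measurement noise is treated only for reversing motions. A recursive implementation of the tuned observer with explicit rates would be the next step toward applications.

\end{document}
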